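\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CR}{\underline R}
\newcommand{\fs}{f^{\tt split}}

\title{SmoothSplit: Dimension-free Recalibration of Smoothed Classifiers at a Smaller Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Randomized smoothing} reads a certified radius from the confidence of a classifier under Gaussian noise. The noise level $\sigma$ is commonly viewed as trading accuracy for robustness. We show that, when probabilities are exact and the base classifier may be replaced, a \emph{smaller} noise level $\tau\le\sigma/2$ is never much worse and can be far better. We give one construction, coined \emph{SmoothSplit}, with three guarantees that hold for every base classifier, input and dimension. (a) No certified radius decreases by more than $\tau/2$. (b) If the old certified radius is at least $\eta$ throughout a ball of radius $\rho$, the new radius at its center is at least $\frac13\min\{\rho+\eta,(\sigma/\tau)\eta\}-\Delta$. Here $\Delta=O(\tau\sqrt{\log(C\sigma/\tau)})$ for $C$ classes. No choice of base classifier can guarantee more than this minimum. (c) If the old prediction keeps a confidence gap $\gamma$ on the ball and $\tau\le\sqrt\varepsilon\,\gamma\sigma^2/\rho$, the new radius is at least $(1-\varepsilon)\rho-\Delta$. Thus true robustness becomes certified robustness at a noise level independent of the dimension. The main tool is a tail bound for U-statistics of arbitrary order. The results concern the radii that confidences can express, and do not reduce the cost of Monte Carlo certification.
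\end{abstract}

\section{Introduction}

\emph{Randomized smoothing} \cite{lecuyer,cohen} turns any classifier into one with an $\ell_2$-robustness certificate. If the base classifier returns a label with probability $p>\frac12$ under Gaussian noise of scale $\sigma$, then the smoothed classifier keeps that label within distance $\sigma\Phi^{-1}(p)$. This formula comes with two familiar difficulties. First, a large $\sigma$ appears to buy robustness at the price of accuracy. Second, the formula sees only the confidence at one input. A classifier with modest confidence throughout a large ball is robust on that ball, yet receives a small certificate.

\citet{smoothmix} have proposed to treat the trade-off as a problem of \emph{calibration}. They argue that each input should receive a radius determined by its off-class neighbors. They pursue this by training the confidences at a fixed noise level, having shown that input-dependent noise scales face a curse of dimensionality. Their CIFAR-10 results contain a suggestive reversal. At radius $0.75$, Gaussian training certifies more inputs with $\sigma=0.5$ than with $\sigma=0.25$ (32.5\% against 25.1\%). Their calibrated training certifies \emph{fewer} (41.2\% against 46.7\%).

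This raises a question about the reach of calibration. Can a smaller noise always certify what a larger noise does? Can it go on to certify the actual distance to the decision boundary? An elementary argument certifies a distance $\rho$ by using the smoothed classifier as a new base classifier, with noise so small that it rarely leaves the ball. However, this needs a noise level of order $\rho/\sqrt d$ in dimension $d$. The difficulty is to answer the questions without paying for the dimension.

\textbf{Contribution. }
We answer both questions, up to explicit errors, with a construction that we call \emph{SmoothSplit}. It moves part of the noise variance inside the base classifier and keeps a noise level $\tau\le\sigma/2$ outside. Every certified radius survives up to a loss of $\tau/2$, and the loss is exponentially small for radii well above $\tau$ (Theorem~\ref{thm:keep}).

Our main result is that the radii can also grow (Theorem~\ref{thm:main}). One of its forms is
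\begin{equation}\label{eq:informal}
\text{new radius at }x\ \ge\ \frac15\,\inf_{z}\Big\{\|z-x\|_2+\frac\sigma\tau\cdot\big(\text{old radius at }z\big)\Big\}-\Delta .
\end{equation}
All radii here refer to one label, and $\Delta$ is $\tau$ times the square root of a logarithm. Up to these losses, dividing the noise by $\sigma/\tau$ \emph{multiplies} the certified radius by $\sigma/\tau$, unless a nearby input of low or off-class confidence stands in the way. For comparison, a majority vote over $\sigma^2/\tau^2$ independent runs of the old base classifier preserves the radius only up to a constant factor. Another form of the theorem certifies nearly the whole of any ball on which the old prediction keeps a confidence gap. Neither form depends on $d$ or on the architecture.

We also show that no base classifier can guarantee a gain larger than $\sigma/\tau$ (Theorem~\ref{thm:opt}). Our guarantee approaches this limit within a factor $\sqrt2$ when $\sigma/\tau$ is large and the obstacles are far away.

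The main result follows from a tail bound for U-statistics on arbitrary sample spaces (Theorem~\ref{thm:ustat}). This bound also applies outside smoothing. Any $k$-sample test that tolerates a perturbation of size $\varepsilon^2$ in relative entropy can be boosted to error $\alpha$ with $O(k\sqrt{\log(1/\alpha)}+\varepsilon^{-2}\log(1/\alpha))$ samples, whereas repetition uses $O(k\log(1/\alpha))$.

\section{Preliminaries}

Let $\mathcal Y=\{1,\dots,C\}$ with $C\ge2$. A \emph{base classifier} is a measurable map $F$ from $\R^d$ to the probability simplex on $\mathcal Y$. Hard and randomized classifiers are included by taking $F(z)$ to be the law of the output label. We write $\|\cdot\|$ for the $\ell_2$-norm, $B(x,\rho)$ for the closed ball, and $\Phi$ for the standard normal distribution function. Throughout, $\delta\sim\mathcal N(0,I)$ and logarithms are natural.

\textbf{Randomized smoothing. }
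For a bounded function $g$, let $G_\sigma g(x):=\E[g(x+\sigma\delta)]$. Then $G_\tau G_s=G_\sigma$ whenever $\tau^2+s^2=\sigma^2$. The smoothed classifier is $\argmax_c G_\sigma F_c$, and its \emph{certified radius} for a label $y$ is
\begin{equation}\label{eq:cr}
\CR_\sigma(F;x,y):=\sigma\cdot\max\{\Phi^{-1}(G_\sigma F_y(x)),\,0\}.
\end{equation}
The smoothed classifier predicts $y$ on the open ball of this radius around $x$ \cite{cohen}. We always use the exact probabilities in \eqref{eq:cr}.

\textbf{Gaussian inequalities. }
We use three known facts.
\begin{itemize}
\item[(G1)] If $g:\R^d\to[0,1]$ is neither almost everywhere $0$ nor almost everywhere $1$, then $\sigma\Phi^{-1}(G_\sigma g)$ is $1$-Lipschitz \cite[Lemma 2]{salman}.
\item[(G2)] If $\PP(\delta\in E)\ge\Phi(a)$, then $\PP(\mathrm{dist}(\delta,E)\le t)\ge\Phi(a+t)$ for all $t\ge0$ \cite{borell}.
\item[(G3)] Any law $\nu$ on $\R^d$ admits a coupling of $X\sim\nu$ with $\delta$ such that $\E\|X-\delta\|^2\le2\KL(\nu\,\|\,\mathcal N(0,I))$ \cite{talagrand}.
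\end{itemize}

\section{Method}

Fix a base classifier $F$ and noise levels $0<\tau<\sigma$. We write
\[
s:=\sqrt{\sigma^2-\tau^2},\qquad \lambda:=\sigma/\tau,\qquad \Delta:=\tau\sqrt{2\log(10C\lambda^4)}.
\]
\emph{SmoothSplit} replaces $F$ by the base classifier
\begin{equation}\label{eq:split}
\fs(z):=\argmax_{c\in\mathcal Y}\,G_sF_c(z),
\end{equation}
with ties broken toward the smallest label, and smooths it at level $\tau$. The construction uses no data. In particular, it does not depend on the parameters $\rho,\gamma,\eta$ below, so each input receives the best guarantee that applies to it. Appendix~\ref{ap:finite} replaces the expectation in \eqref{eq:split} by a finite average.

\subsection{Preserving certified radii with less noise}

\begin{theorem}\label{thm:keep}
Let $\tau\le\sigma/2$. For any $x$ and $y$, write $r:=\CR_\sigma(F;x,y)$ and $a:=\CR_\tau(\fs;x,y)$. Then
\[
r\le a+\frac\tau2\exp\Big(-\frac{a^2}{4\tau^2}\Big).
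\]
\end{theorem}

For example, a radius of $0.75$ at $\sigma=0.5$ remains above $0.73$ at $\tau=0.25$. Since the statement is pointwise, it applies to every data distribution. For every $r>\tau/2$, the new certified accuracy at radius $r-\tau/2$ is at least the old one at radius $r$. Beyond this shift, any advantage of the larger noise must come from the training procedure, the model class, or the cost of certification.

\subsection{SmoothSplit for calibrating confidence to distance}

The new confidence at $x$ also reflects the old predictions \emph{around} $x$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $0<\tau<\sigma$, $\rho>0$ and $\gamma\in(0,1)$. Suppose that
\begin{equation}\label{eq:gap}
G_\sigma F_y(z)-G_\sigma F_c(z)\ge\gamma\qquad\text{for all }z\in B(x,\rho)\text{ and }c\ne y.
\end{equation}
Then $\CR_\tau(\fs;x,y)\ge D(\rho,\gamma)-\Delta$, where
\begin{equation}\label{eq:D}
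D(\rho,\gamma):=\bigg(\frac1{\rho^2}+\frac{\tau^2}{s^4\log\frac1{1-\gamma^2}}\bigg)^{-1/2}.
\end{equation}
\end{theorem}

Condition \eqref{eq:gap} says that the old smoothed classifier is truly robust on $B(x,\rho)$ with some slack. Its certified radius at $x$ may be much smaller than $\rho$, and may be zero when $C>2$. We record three consequences.

\begin{corollary}\label{cor:main}
Let $\tau\le\sigma/2$.
\begin{itemize}
\item[(a)] If \eqref{eq:gap} holds and $\tau\le\sqrt\varepsilon\,\gamma\sigma^2/\rho$, then $\CR_\tau(\fs;x,y)\ge(1-\varepsilon)\rho-\Delta$.
\item[(b)] If $\rho,\eta>0$ and $\CR_\sigma(F;z,y)\ge\eta$ for all $z\in B(x,\rho)$, then both of the following hold:
\begin{align}
\CR_\tau(\fs;x,y)&\ge\Big(\frac1{\rho^2}+\frac2{(\lambda-1/\lambda)^2\eta^2}\Big)^{-1/2}-\Delta,\label{eq:amp}\\
\CR_\tau(\fs;x,y)&\ge\tfrac13\min\{\rho+\eta,\ \lambda\eta\}-\Delta.\label{eq:min}
\end{align}
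\item[(c)] For every $x$ and $y$,
\[
\CR_\tau(\fs;x,y)\ge\tfrac15\inf_z\big\{\|z-x\|+\lambda\,\CR_\sigma(F;z,y)\big\}-\Delta.
\]
\end{itemize}
\end{corollary}

Part (a) has a converse. If $\CR_\sigma(F;z,c)>\tau/2$ for some $c\ne y$, then the new smoothed classifier still predicts $c$ at $z$ by Theorem~\ref{thm:keep}. Hence $\CR_\tau(\fs;x,y)\le\|z-x\|$. For $\tau$ as in (a), the new certificate therefore lies, up to the stated errors, between the distance to the nearest input with gap below $\gamma$ and the distance to the nearest such off-class input.

\subsection{Limits on any recalibration}

The next theorem allows the new base classifier to be chosen with full knowledge of $F$ and of all parameters.

\begin{theorem}\label{thm:opt}
Let $0<\tau<\sigma$, $\rho,\eta>0$, and $r>\min\{\rho+\eta,\lambda\eta\}$. There are a dimension $d$ and a binary base classifier $F$ with the following property. For every base classifier $F'$, some pair $(x,y)$ satisfies
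\[
\CR_\sigma(F;z,y)\ge\eta\ \text{ for all }z\in B(x,\rho),\qquad\text{but}\qquad\CR_\tau(F';x,y)<r.
\]
\end{theorem}

For $\tau\le\sigma/2$, this and \eqref{eq:min} determine the best dimension-free guarantee up to a factor $3$ and the additive term $\Delta$. The constants improve at the two ends. The main term of \eqref{eq:amp} is $(1-o(1))\rho$ when $\eta\ll\rho\ll\lambda\eta$, which is sharp. It is $(1-o(1))\lambda\eta/\sqrt2$ when $\lambda\gg1$ and $\rho\gg\lambda\eta$.

\subsection{Boosting the confidence of tolerant tests}

An observation at noise level $\tau$ carries as much information as $\lambda^2$ observations at level $\sigma$. In this view, \eqref{eq:split} takes a vote over all subsamples of a larger sample. Theorem~\ref{thm:main} is the Gaussian limit of a general statement about such votes.

\begin{theorem}\label{thm:ustat}
Let $\mu$ be a probability measure on a standard Borel space $\Omega$, and let $\psi:\Omega^k\to[-1,1]$ be measurable. Let $A>0$ and $\gamma\in(0,1)$, and suppose that
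\begin{equation}\label{eq:tolerant}
\E_{\nu^{k}}[\psi]\ge\gamma\qquad\text{for every probability measure $\nu$ with }k\cdot\KL(\nu\|\mu)\le A.
\end{equation}
For $n>k$, draw $X_1,\dots,X_n$ independently from $\mu$. Let $U$ be the average of $\psi(X_{i_1},\dots,X_{i_k})$ over all tuples of distinct indices. With $L:=n/k$ and $b:=\frac12\log\frac1{1-\gamma^2}$,
\[
\PP(U\le0)\le4L^2e^{-H},\qquad\text{where}\quad H:=\Big(\frac1{LA}+\frac1{(L-1)^2b}\Big)^{-1}.
\]
\end{theorem}

Hoeffding's inequality gives $\PP(U\le0)\le\exp(-\lfloor L\rfloor\gamma^2/2)$ from $\E_{\mu^k}[\psi]\ge\gamma$ alone \cite{hoeffding}. Under \eqref{eq:tolerant}, the factor multiplying $\gamma^2$ becomes quadratic in $L$, until the exponent reaches the cost $LA$ of changing the law of every sample. The reason is that the vote can fail in only two ways. Either the samples look drawn from a distant $\nu$, or they remain correlated however many of them have been revealed. In the second case each revealed block makes \emph{all} later samples more predictable, so the entropy cost accumulates quadratically.

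\begin{corollary}\label{cor:test}
There is a universal constant $c_0$ such that the following holds. Suppose that a test $T:\Omega^k\to\{0,1\}$ accepts with probability at least $2/3$ under $\nu^k$ whenever $\KL(\nu\|\mu)\le\varepsilon^2$. Let $0<\alpha\le1/3$ and
\[
n\ge c_0\Big(k\sqrt{\log(1/\alpha)}+\varepsilon^{-2}\log(1/\alpha)\Big).
\]
Then, with probability at least $1-\alpha$ over $n$ independent samples from $\mu$, the test accepts a strict majority of the $k$-tuples with distinct indices.
\end{corollary}

The proofs for this section are in Appendix~\ref{ap:proofs}.

\section{Discussion and conclusion}

Once the base classifier is free to change, a larger noise level has almost no advantage in the radii it can express. A smaller level can also convert the unused robustness of a smoothed classifier into confidence, at a rate that does not depend on the dimension. These results give a precise form to the view of \citet{smoothmix} that certified robustness is a matter of calibrating each input against its neighbors.

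\textbf{Broader impact. }
The results may help to separate the limits of smoothing itself from those of training and certification. They apply to $\ell_2$-perturbations and give no assurance under other threat models.

\textbf{Limitation. }
The certified radius in \eqref{eq:cr} uses exact probabilities. The Monte Carlo procedure of \citet{cohen}, with $N$ samples and failure probability $\alpha$, reports at most $\tau\Phi^{-1}(\alpha^{1/N})$. This is about $3.8\tau$ under the usual settings, and most of the gain in Theorem~\ref{thm:main} lies beyond that range. SmoothSplit also uses many evaluations of $F$, and we do not show that one network of the original size can imitate it. Predictions may change at inputs whose old certified radius is at most $\tau/2$. Finally, we have not determined the optimal additive term or closed the factor $\sqrt2$, and we report no experiments.

\appendix

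\section{SmoothSplit with finitely many evaluations}\label{ap:finite}

Let $\fs_m(z):=\argmax_c\sum_{i=1}^mF_c(z+s\delta_i)$, where $\delta_1,\dots,\delta_m$ are independent standard Gaussians drawn afresh at each evaluation. This is a randomized base classifier. It retains Theorem~\ref{thm:main} with a smaller gap, for a value of $m$ independent of $d$.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main}, if $m\ge4\rho^2/(\tau\gamma)^2$, then $\CR_\tau(\fs_m;x,y)\ge D(\rho,\gamma/3)-\Delta$.
\end{proposition}
\begin{proof}
We use Lemmas~\ref{lem:gauss} and~\ref{lem:convert} from Appendix~\ref{ap:proofs}. Write $D:=D(\rho,\gamma/3)\le\rho$. Fix $c\ne y$ and let $g:=F_y-F_c$. The function $(g-\gamma/2)/(1+\gamma/2)$ takes values in $[-1,1]$, and its smoothing at level $\sigma$ is at least $\gamma/3$ on $B(x,\rho)$. By Lemma~\ref{lem:gauss}, we have $G_sg(x+\tau\delta)>\gamma/2$ except with probability $4\lambda^4e^{-D^2/(2\tau^2)}$.

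For any such $\delta$, Hoeffding's inequality bounds the probability that the $m$-term average of $g$ is non-positive by $e^{-m\gamma^2/8}\le e^{-D^2/(2\tau^2)}$. Summing over $c$ bounds the error probability by $5C\lambda^4e^{-D^2/(2\tau^2)}$. Lemma~\ref{lem:convert} gives the claim.
\end{proof}

\section{Replacing input-dependent noise scales by a fixed one}

Choosing $\sigma$ separately for each input \cite{alfarra} is hard to certify in high dimension \cite{smoothmix,sukenik}. \citet{dual} obtain a valid certificate by using a smoothed router. A base classifier $F^0$, smoothed at level $\sigma_0$, selects an index $i\in\{1,\dots,M\}$. An expert $F^i$, smoothed at level $\sigma_i$, then predicts a label $y$. The certificate is
\[
r:=\min\{\CR_{\sigma_0}(F^0;x,i),\ \CR_{\sigma_i}(F^i;x,y)\}.
\]
One fixed noise level nearly reproduces these certificates.

\begin{proposition}
If $\tau\le\frac12\min_{0\le j\le M}\sigma_j$, there is a base classifier $f$ with $\CR_\tau(f;x,y)\ge r-1.2\tau$ for all $x$, $i$ and $y$.
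\end{proposition}
\begin{proof}
Let $f^j$ be the SmoothSplit classifier of $F^j$ from level $\sigma_j$ to level $\tau$, and set $f(z):=f^{f^0(z)}(z)$. We may assume $t:=r/\tau-\frac12\ge0.7$. By Theorem~\ref{thm:keep} and a union bound, $\PP(f(x+\tau\delta)\ne y)\le2\Phi(-t)$. Since $\Phi$ is log-concave, the ratio $\Phi(0.7-t)/\Phi(-t)$ is non-decreasing in $t$. It exceeds $2$ at $t=0.7$. Hence the error probability is at most $\Phi(0.7-t)$, as required.
\end{proof}

\section{Proofs}\label{ap:proofs}

\subsection{Proof of Theorem~\ref{thm:keep}}

By rescaling we assume $\sigma=1$, so that $\tau\le\frac12$ and $s\ge\sqrt3/2$. There is nothing to prove if $r=0$ or $a=\infty$. Otherwise $F_y$ is neither almost everywhere $0$ nor almost everywhere $1$, and $w:=s\Phi^{-1}(G_sF_y)$ is $1$-Lipschitz by (G1).

Let $Y:=x+\tau\delta$. Whenever $\fs(Y)\ne y$, we have $w(Y)\le0$. Thus $\PP(w(Y)\le0)\ge\Phi(-a/\tau)$. By (G2) and the Lipschitz property,
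\[
\PP(w(Y)\le t)\ge\Phi\big((t-a)/\tau\big)\qquad\text{for all }t\ge0.
\]
Hence $w(Y)$ is stochastically dominated by $(a+\tau\xi)_+$, where $\xi\sim\mathcal N(0,1)$. Using $\Phi(r)=G_\tau G_sF_y(x)=\E\Phi(w(Y)/s)$ and $\Phi'\le1/\sqrt{2\pi}$, we obtain
\begin{align}
\Phi(r)\le\E\,\Phi\Big(\frac{(a+\tau\xi)_+}s\Big)
&\le\E\,\Phi\Big(\frac{a+\tau\xi}s\Big)+\frac{\E(-a-\tau\xi)_+}{s\sqrt{2\pi}}\notag\\
&\le\Phi(a)+\frac\tau{2\pi s}e^{-a^2/(2\tau^2)}.\label{eq:keep}
\end{align}
The last step uses $s^2+\tau^2=1$ and $\E(\xi-t)_+\le\Phi'(t)$ for $t\ge0$.

Now let $u:=\frac\tau2e^{-a^2/(4\tau^2)}\le\frac14$. Since $(a+u)^2/2\le a^2+u^2\le a^2/(4\tau^2)+\frac1{16}$,
\[
\Phi(a+u)-\Phi(a)\ge u\,\Phi'(a+u)\ge\frac{e^{-1/16}}{2\sqrt{2\pi}}\,\tau e^{-a^2/(2\tau^2)}.
\]
The constant on the right exceeds $0.187$, while $1/(2\pi s)<0.184$. Comparing with \eqref{eq:keep} gives $r\le a+u$. \qed

\subsection{Proof of Theorem~\ref{thm:ustat}}

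Let $E:=\{U\le0\}$, and assume that it has positive probability. Put $K:=-\log\mu^n(E)$ and $Q:=\mu^n(\cdot\mid E)$. Then $Q$ is exchangeable and $\KL(Q\|\mu^n)=K$. Define
\[
B:=(L-1)^2b,\qquad\zeta:=\frac1{2L^2},\qquad\theta:=1-\frac{K+\log(1/\zeta)}{LA}<1.
\]
We will prove that
\begin{equation}\label{eq:goal}
K+\tfrac12\ge\theta B.
\end{equation}
This suffices. Indeed, $K':=K+\log(1/\zeta)+\frac12$ then satisfies $K'\ge B(1-K'/(LA))$, which is $K'\ge H$. It follows that $e^{-K}\le2\sqrt e\,L^2e^{-H}\le4L^2e^{-H}$. Since \eqref{eq:goal} is trivial for $\theta\le0$, we assume $\theta>0$.

\textbf{Step 1: revealing the samples one at a time. }
For $0\le j<n$, let $\mathcal F_j$ be generated by $X_1,\dots,X_j$, and let $M_j:=\mu^n(E\mid\mathcal F_j)$. Under $Q$, the conditional law of $(X_{j+1},\dots,X_n)$ given $\mathcal F_j$ has density $\mathbf 1_E/M_j$ with respect to $\mu^{n-j}$. This law is exchangeable, and its relative entropy is $\log(1/M_j)$. Let $\nu_j$ be its one-coordinate marginal, and put $a_j:=\E_Q\KL(\nu_j\|\mu)$. The chain rule gives
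\begin{equation}\label{eq:chain}
K=a_0+\dots+a_{n-1}.
\end{equation}
If a law $\pi$ on $\Omega^m$ has all marginals equal to $\nu$ and $\KL(\pi\|\mu^m)<\infty$, then
\begin{equation}\label{eq:pyth}
\KL(\pi\|\mu^m)=\KL(\pi\|\nu^m)+m\,\KL(\nu\|\mu).
\end{equation}
We apply \eqref{eq:pyth} to the conditional law of the next $m$ coordinates, for three values of $m$. For $m=2$ and $j\le n-2$, taking expectations gives $a_j+a_{j+1}\ge2a_j$. Thus $(a_j)$ is non-decreasing. For $m=n-j$, it gives
\begin{equation}\label{eq:path}
(n-j)\,\KL(\nu_j\|\mu)\le\log(1/M_j)\qquad Q\text{-almost surely}.
\end{equation}
For $m=k$ and $j\le n-k$, let $\pi_j$ be the conditional law of $(X_{j+1},\dots,X_{j+k})$. Then
\begin{equation}\label{eq:tj}
t_j:=\E_Q\KL(\pi_j\|\nu_j^k)=\sum_{i=0}^{k-1}(a_{j+i}-a_j).
\end{equation}

\textbf{Step 2: the next $k$ samples remain correlated. }
Fix $0\le j\le\min\{\theta n,n-k\}$, and let $S_j:=\{M_j\ge\zeta e^{-K}\}\in\mathcal F_j$. We have
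\[
Q(S_j^c)=e^K\,\E_{\mu^n}\big[M_j\mathbf 1_{S_j^c}\big]\le\zeta.
\]
Also, $n-j\ge(1-\theta)n=k(K+\log(1/\zeta))/A$. On $S_j$, therefore, \eqref{eq:path} yields $k\,\KL(\nu_j\|\mu)\le A$. By \eqref{eq:tolerant}, $\E_{\nu_j^k}[\psi]\ge\gamma$ on $S_j$.

Let $\kappa:=\tanh^{-1}\gamma$, so that $b=\log\cosh\kappa\ge\kappa-\log2$. Convexity gives $e^{-\kappa t}\le\cosh\kappa-t\sinh\kappa$ for $t\in[-1,1]$. Hence, on $S_j$,
\[
\E_{\nu_j^k}\big[e^{-\kappa\psi}\big]\le\cosh\kappa-\gamma\sinh\kappa=e^{-b}.
\]
The variational inequality for relative entropy now gives $\KL(\pi_j\|\nu_j^k)\ge b-\kappa\E_{\pi_j}[\psi]$ on $S_j$.

By exchangeability, $\E_Q\big[\E_{\pi_j}[\psi]\big]=\E_Q[U]\le0$. Since $\psi\ge-1$, this implies $\E_Q\big[\mathbf 1_{S_j}\E_{\pi_j}[\psi]\big]\le\zeta$. Relative entropy is non-negative on $S_j^c$, so
\begin{equation}\label{eq:tlow}
t_j\ge(1-\zeta)b-\kappa\zeta\ge(1-2\zeta)b-\zeta\log2=:b'.
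\end{equation}

\textbf{Step 3: adding up the cost. }
For $0\le j\le n-k$, define the positive, decreasing weights $\omega_j:=2(n-j-k/2)/k^2$. We claim that
\begin{equation}\label{eq:weights}
K\ge\sum_{j=0}^{n-k}\omega_jt_j.
\end{equation}
Let $e_l:=a_l-a_{l-1}\ge0$ for $1\le l<n$. By \eqref{eq:chain} and \eqref{eq:tj},
\[
K\ge\sum_{l=1}^{n-1}(n-l)e_l,\qquad t_j=\sum_{l=j+1}^{j+k-1}(j+k-l)e_l.
\]
Fix $l$, and write $m:=n-l$ and $q:=\min\{k-1,m\}$. Substituting $i=j+k-l$, the coefficient of $e_l$ on the right of \eqref{eq:weights} is at most
\[
\frac2{k^2}\sum_{i=1}^qi\Big(m+\frac k2-i\Big)=\frac{q(q+1)}{k^2}\cdot\Big(m+\frac k2-\frac{2q+1}3\Big).
\]
This vanishes if $k=1$. If $q=k-1\ge1$, the first factor is at most $1$ and the second equals $m-(k-2)/6\le m$. If $q=m\le k-1$, the first factor is at most $m/k$ and the second equals $k/2+(m-1)/3\le k$. The coefficient is therefore at most $m$ in every case, which proves \eqref{eq:weights}.

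The weights sum to $(n-k+1)n/k^2\ge L(L-1)$. The indices covered by Step 2 form an initial segment containing at least a fraction $\theta$ of $\{0,\dots,n-k\}$. As the weights decrease, these indices carry weight at least $\theta L(L-1)$. All $t_j$ are non-negative, so \eqref{eq:tlow} and \eqref{eq:weights} give
\[
K\ge\theta L(L-1)\max\{b',0\}\ge\theta\Big(\frac{L+1}L(L-1)^2b-\frac{\log2}2\Big)\ge\theta B-\frac12.
\]
This is \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use two lemmas, proved in the next subsections. The first is the Gaussian form of Theorem~\ref{thm:ustat}, and the second converts a tail bound into a radius.

\begin{lemma}\label{lem:gauss}
Let $\rho>0$ and $\gamma\in(0,1)$. Let $g:\R^d\to[-1,1]$ be measurable with $G_\sigma g\ge\gamma$ on $B(x,\rho)$. Then
\[
\PP\big(G_sg(x+\tau\delta)\le0\big)\le4\lambda^4\exp\Big(-\frac{D(\rho,\gamma)^2}{2\tau^2}\Big).
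\]
\end{lemma}

\begin{lemma}\label{lem:convert}
Let $W\ge1$ and $D\ge0$. If a base classifier $F'$ satisfies $1-G_\tau F'_y(x)\le We^{-D^2/(2\tau^2)}$, then $\CR_\tau(F';x,y)\ge D-\tau\sqrt{2\log(2W)}$.
\end{lemma}

If $\fs(z)\ne y$, then $G_s(F_y-F_c)(z)\le0$ for some $c\ne y$. Applying Lemma~\ref{lem:gauss} to each $F_y-F_c$ gives
\[
\PP\big(\fs(x+\tau\delta)\ne y\big)\le4(C-1)\lambda^4e^{-D(\rho,\gamma)^2/(2\tau^2)}.
\]
Lemma~\ref{lem:convert} with $W=5C\lambda^4$ proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}

We first reduce to the case where $g$ is Lipschitz and $\lambda^2$ is rational. Choose $t\in(0,s)$ such that $(\sigma^2-t^2)/\tau^2$ is rational. Replace $g$ by the Lipschitz function $G_tg$, and subtract $t^2$ from both $\sigma^2$ and $s^2$. This changes neither the hypothesis nor the event in question. The resulting bounds converge to the claimed one as $t\to0$. After translating and rescaling, we may also assume $x=0$ and $\sigma=1$.

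Keep $d$ and $g$ fixed. Let $k\to\infty$ along the integers for which $n:=k/\tau^2$ is an integer, and set
\[
\mu:=\mathcal N(0,I),\qquad\psi_k(X_1,\dots,X_k):=g\Big(\frac{X_1+\dots+X_k}{\sqrt k}\Big),\qquad A:=\frac{\rho^2}2.
\]
Let $U_k$ be the corresponding U-statistic on $n$ samples from $\mu$.

\textbf{The tolerance condition. }
Suppose $k\,\KL(\nu\|\mu)\le A$. By (G3), there are i.i.d.\ pairs $(\delta_i,J_i)$ with $\delta_i\sim\mu$, $\delta_i+J_i\sim\nu$ and $\E\|J_i\|^2\le\rho^2/k$. Then
\[
\frac1{\sqrt k}\sum_{i=1}^k(\delta_i+J_i)=\frac1{\sqrt k}\sum_{i=1}^k\delta_i+\sqrt k\,\E J_1+\frac1{\sqrt k}\sum_{i=1}^k(J_i-\E J_i).
\]
The first term is a standard Gaussian. The second is a deterministic vector of norm at most $\rho$. The third has expected squared norm at most $\rho^2/k$. Therefore, uniformly in $\nu$,
\begin{equation}\label{eq:tol}
\E_{\nu^k}[\psi_k]\ge\gamma-\mathrm{Lip}(g)\,\rho/\sqrt k.
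\end{equation}

\textbf{The limit of the vote. }
Let $Y:=(\sqrt k/n)\sum_{i=1}^nX_i\sim\mathcal N(0,\tau^2I)$ and $V_k:=G_sg(Y)$. For each $k$-subset $S$ of the indices, $k^{-1/2}\sum_{i\in S}X_i-Y$ is independent of $Y$ and has law $\mathcal N(0,s^2I)$. Thus $V_k=\E[U_k\mid Y]$.

For $r\in[0,1]$, let $\Gamma(r):=\E[g(\delta)g(r\delta+\sqrt{1-r^2}\,\delta')]$, where $\delta'$ is an independent copy of $\delta$. The function $\Gamma$ is bounded and continuous. If $S,S'$ are independent uniform $k$-subsets of $\{1,\dots,n\}$, then
\[
\E[U_k^2]=\E\,\Gamma\big(|S\cap S'|/k\big),\qquad\E[V_k^2]=\Gamma(\tau^2).
\]
The overlap $|S\cap S'|$ is hypergeometric, so $|S\cap S'|/k$ has mean $\tau^2$ and variance at most $1/k$. It follows that
\begin{equation}\label{eq:L2}
\E[(U_k-V_k)^2]=\E[U_k^2]-\E[V_k^2]\longrightarrow0.
\end{equation}

\textbf{Conclusion. }
Fix $u\in(0,\gamma/2)$. The law of $V_k$ does not depend on $k$, so \eqref{eq:L2} gives
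\[
\PP(G_sg(\tau\delta)\le0)\le\liminf_k\PP(U_k\le u).
\]
By \eqref{eq:tol}, for large $k$ the function $(\psi_k-u)/(1+u)$ satisfies the assumptions of Theorem~\ref{thm:ustat} with gap $(\gamma-2u)/(1+u)$ and $L=\lambda^2$. Apply that theorem and let $u\to0$. We obtain the bound $4\lambda^4e^{-H}$, where
\[
\frac1H=\frac{2\tau^2}{\rho^2}+\frac{2\tau^4}{s^4\log\frac1{1-\gamma^2}}=\frac{2\tau^2}{D(\rho,\gamma)^2}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:convert}}

Put $c:=\sqrt{2\log(2W)}>1$ and $t:=D/\tau$. The claim is trivial if $t\le c$. For $t\ge c$, it suffices to show $\Phi(c-t)e^{t^2/2}\ge W$. Equality holds at $t=c$. The Mills ratio bound $\Phi'(u)/\Phi(-u)\le u+1$, valid for $u\ge0$, shows that the logarithmic derivative of the left side is at least $t-(t-c+1)>0$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

Since $\tau\le\sigma/2$, we have $s^2\ge\frac34\sigma^2$, $\lambda-1/\lambda\ge\frac34\lambda$ and $\Delta\ge\tau/2$.

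(a) Using $\log\frac1{1-\gamma^2}\ge\gamma^2$ in \eqref{eq:D} gives $D(\rho,\gamma)\ge\rho(1+\frac{16}9\varepsilon)^{-1/2}\ge(1-\varepsilon)\rho$.

(b) Condition \eqref{eq:gap} holds with $\gamma=2\Phi(\eta/\sigma)-1$. The number $\gamma^2$ is the standard Gaussian measure of the square $[-\eta/\sigma,\eta/\sigma]^2$. This is at least the measure $1-e^{-\eta^2/(2\sigma^2)}$ of the inscribed disc. Hence $\log\frac1{1-\gamma^2}\ge\eta^2/(2\sigma^2)$. As $s^2/(\sigma\tau)=\lambda-1/\lambda$, Theorem~\ref{thm:main} gives \eqref{eq:amp}.

For \eqref{eq:min}, let $M:=\min\{\rho+\eta,\lambda\eta\}$. If $\eta\ge\rho$, Theorem~\ref{thm:keep} gives a radius of at least $\eta-\tau/2\ge M/2-\Delta$. Otherwise $\rho\ge M/2$, and the main term of \eqref{eq:amp} is at least $M(4+\frac{32}9)^{-1/2}\ge M/3$.

(c) Let $\Lambda$ be the infimum. If $\Lambda=0$ there is nothing to prove. If $\Lambda=\infty$, then $F_y=1$ almost everywhere and $\fs\equiv y$. Otherwise (b) applies with $\rho=\Lambda/2$ and $\eta=\Lambda/(2\lambda)$. The main term of \eqref{eq:amp} is then at least $\Lambda(4+\frac{128}9)^{-1/2}\ge\Lambda/5$. \qed

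\subsection{Proof of Theorem~\ref{thm:opt}}

Assume $\sigma=1$. Call $(x,y)$ \emph{eligible} if $\CR_1(F;z,y)\ge\eta$ on $B(x,\rho)$. We construct $F$ so that no $F'$ has radius at least $r$ at every eligible pair.

If $r>\rho+\eta$, take $d=1$ and let $F$ be the threshold at the origin. The points $\pm(\rho+\eta)$ are eligible with opposite labels. Their open balls of radius $r$ intersect, so they cannot both be certified.

Otherwise $r>\lambda\eta$. Choose $\eta'>\eta$ with $\lambda\eta'<r$. Let $F$ output label $1$ when $\|z\|^2\le d+\eta'\sqrt{2d}$, and label $2$ elsewhere. If $\|z\|^2=O(\sqrt d)$, then $\langle z,\delta\rangle/\sqrt d\to0$ in probability. By the central limit theorem, uniformly over such $z$,
\begin{equation}\label{eq:ball}
G_1F_1(z)=\Phi\Big(\eta'-\frac{\|z\|^2}{\sqrt{2d}}\Big)+o(1)\qquad\text{as }d\to\infty.
\end{equation}
Hence $(0,1)$ is eligible for large $d$. Next let $X\sim\mathcal N(0,vI)$ with $v:=2\eta'\sqrt{2/d}$. Then $\|z\|^2/\sqrt{2d}\to2\eta'$ in probability, uniformly over $z\in B(X,\rho)$. By \eqref{eq:ball}, $(X,2)$ is eligible with probability $1-o(1)$.

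Suppose that, for arbitrarily large $d$, some $F'$ has radius at least $r$ at all eligible pairs. Then
\[
\E F'_1(\tau\delta)\ge\Phi(r/\tau),\qquad\E F'_1(X+\tau\delta)\le\Phi(-r/\tau)+o(1).
\]
The total variation distance between $\mathcal N(0,\tau^2I)$ and $\mathcal N(0,(\tau^2+v)I)$ is therefore at least $2\Phi(r/\tau)-1-o(1)$.

The likelihood ratio of these two laws is monotone in $\|z\|^2$, so their distance is attained by a threshold on $(\|z\|^2-\tau^2d)/(\tau^2\sqrt{2d})$. This statistic converges in law to $\mathcal N(0,1)$ under the first measure and to $\mathcal N(2\eta'/\tau^2,1)$ under the second. The distribution functions converge uniformly, so the distance tends to $2\Phi(\eta'/\tau^2)-1$. This forces $r\le\eta'/\tau=\lambda\eta'$, a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:test}}

Take $\psi=2T-1$, $\gamma=\frac13$ and $A=k\varepsilon^2$, and write $\ell:=\log(1/\alpha)>1$. If $L\ge18\ell+1$, Hoeffding's bound $e^{-\lfloor L\rfloor/18}$ is already at most $\alpha$. Otherwise $\log(4L^2)\le\log(4\cdot19^2\ell^2)\le8\ell$. Since $b\ge\frac1{18}$, we have
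\[
H\ge\tfrac12\min\big\{n\varepsilon^2,\ (L-1)^2/18\big\}\ge9\ell
\]
for a sufficiently large $c_0$. Theorem~\ref{thm:ustat} gives $\PP(U\le0)\le e^{-\ell}=\alpha$. \qed

\section{Related work}

\textbf{The noise level in randomized smoothing. }
\citet{cohen} describe $\sigma$ as controlling an accuracy--robustness trade-off, and \citet{hidden} analyze how smoothing shrinks decision regions. \citet{pal} study the clean accuracy obtained by composing noise augmentation with smoothing, a composition similar to \eqref{eq:split}. Averaging inside the base classifier is known to improve certificates through variance reduction \cite{horvath}. Our results compare two noise levels pointwise, for every base classifier, with the two variances chosen to add up to $\sigma^2$. The use of isoperimetry in Theorem~\ref{thm:keep} is in the spirit of the decoding bounds of \citet{tz}. The example in Theorem~\ref{thm:opt} is the classical problem of detecting a signal in an unknown direction \cite{ingster}. It rests on the same concentration of the noise norm as Theorem 1 of \citet{smoothmix}.

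\textbf{Tighter certificates. }
Several works narrow the gap between certified and true radius by collecting more information about a fixed classifier, through derivatives \cite{higher} or additional noise distributions \cite{dsrs,ettedgui}. We keep the certificate \eqref{eq:cr} and change the classifier. The benchmark in Corollary~\ref{cor:main}(a) is the true radius at gap $\gamma$, which bounds any valid certificate of that gap.

\textbf{U-statistics and large deviations. }
Refinements of Hoeffding's bound include the Bernstein inequality of \citet{arcones} and the bounds for growing order of \citet{minsker}. These use the variance or the projections of the kernel, whereas Theorem~\ref{thm:ustat} uses its mean on a relative entropy ball. Mean-field large deviation bounds also optimize over changes of measure, under complexity assumptions on gradients \cite{chatterjee,eldan}.

Two ideas in our proof are borrowed. Conditioning on the rare event and using superadditivity of relative entropy is due to \citet{csiszar}. Revealing coordinates to remove correlations is the pinning, or correlation rounding, argument \cite{rt}. It has been used for mean-field approximation \cite{jain}, for finite de Finetti theorems \cite{berta}, and for subsampling against adaptive corruptions \cite{blanc}. What we add is the pathwise control of the predictive law and the accounting of the correlations against the entropy of the event. This gives the quadratic exponent with no dependence on $\Omega$. A factor $\sqrt{\log(1/\alpha)}$ is known for particular testing problems, such as identity testing \cite{dgpp}. We are not aware of an earlier general statement like Corollary~\ref{cor:test}.

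\end{document}
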